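# Martingale Classifiers Are Bayesian or Propagate Labels: A de Finetti Theorem for Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale posteriors attach epistemic uncertainty to a predictive rule without specifying a prior. They ask only that the predictions form a martingale, a condition regarded as much weaker than being Bayesian. We determine what this condition allows for binary classifiers that, like prior-data fitted networks (PFNs), ignore the order of their context. Under two non-degeneracy conditions, and with no regularity in the features, there are exactly two possibilities: the classifier is the posterior predictive distribution of a unique prior, or it propagates labels along a random walk. Bounded logits exclude the second possibility. So does continuity, if the classifier can learn to tell left from right and top from bottom in a square. For such classifiers the martingale property is equivalent to exact Bayesian inference, and the martingale posteriors computed one query at a time are the marginals of a single joint posterior.

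## 1 Introduction

A prior-data fitted network (PFN) maps a labeled table and a query to a predictive distribution (Müller et al., 2022; Hollmann et al., 2023). It is trained to imitate Bayesian prediction, but it exposes no posterior. Martingale posteriors (Fong et al., 2023) offer a way to obtain one: impute future labels from the predictive rule and record where the predictions settle. The construction is justified when imputing a label leaves every prediction unchanged on average. This *martingale property* has become a standard check of whether in-context learning is Bayesian (Falck et al., 2024).

Nagler and Rügamer (2025) brought the construction to PFNs. They place all imputed observations at one query, which gives a separate posterior for each feature value. Because trained networks violate the martingale property and are expensive to iterate, they then replace the network's updates by copula updates. They leave open how to combine the pointwise posteriors into a joint one.

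This raises a basic question. Suppose that a PFN were trained or corrected until it had the martingale property. Would its pointwise posteriors fit together? Would it be Bayesian, or one of many coherent alternatives? Non-Bayesian martingale rules are plentiful, but the familiar constructions depend on the order of the observations, and a PFN does not. We answer the question for binary classification.

**Our contributions**

1. We classify order-invariant martingale classifiers on an arbitrary feature set. The non-degenerate ones are Bayesian rules or label propagation rules (Theorem 3.1).
2. We show that common properties of neural networks exclude label propagation, so that the martingale property is sufficient for being Bayesian (Corollary 3.2).
3. We prove that continuous non-Bayesian rules cannot resolve two feature dimensions (Theorem 3.3). They do exist on the line.
4. We show that fixed-query posteriors are unaffected by imputation elsewhere exactly when the rule is Bayesian (Proposition 3.4), and that the characterization is stable under small violations (Corollary 3.5).

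**Related work** Sequences with martingale predictions were studied by Berti et al. (2004). Known routes from there to a prior add a symmetry of the *joint* law. Kallenberg (1988) adds stationarity, as do Fortini et al. (2018) for several populations. Fortini et al. (2000) characterize exchangeability by order invariance together with symmetry of the law of the next two observations. We determine when that second condition follows from the martingale property. Without features this is an elementary observation for two classes; the difficulty lies in the interaction between features.

Ng et al. (2025) resample from TabPFN directly, and Fortini et al. (2026) prove a predictive central limit theorem under weakened martingale conditions. Sun and Fong (2026) study the choice of future features in parametric predictive regression. Agnoletto et al. (2026) use recursive least squares to obtain martingale posteriors with an order-invariant mean. These works construct or analyze given rules, whereas we classify all of them.

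Label propagation is due to Zhu et al. (2003); see Wu et al. (2012) for the partially absorbing form used here. Our treatment of rules that are affine in the labels is related to the characterization of conjugate priors by linear predictions (Diaconis and Ylvisaker, 1979) and to maximum principles for potential matrices (Dellacherie et al., 2014).

## 2 Background

Features lie in an arbitrary set $\mathcal X$ and labels in $\{-1,+1\}$. A *context* $D$ is a finite multiset of rows $(a,y)$. We write $D+a^y$ for $D$ with the row $(a,y)$ added.

### 2.1 Prior-data fitted networks

A *rule* assigns a predictive mean $m_x(D)\in(-1,1)$ to each query $x$ and context $D$. Its class probabilities are
$$q(y\mid x,D)=\tfrac12\{1+y\,m_x(D)\}.$$
Since contexts are multisets, every rule is order invariant, as a PFN is. All results also apply to $D\mapsto m_x(\mathcal D_n+D)$ for an observed data set $\mathcal D_n$. In that case the assumptions concern only extensions of $\mathcal D_n$.

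The *influence* of a label at $a$ on the prediction at $x$ is
$$k_{xa}(D)=\tfrac12\{m_x(D+a^+)-m_x(D+a^-)\}\in(-1,1).$$
We write $a\to x$ if $k_{xa}(D)\ne0$ for some $D$. A rule is *responsive* if $a\to a$ for every $a$. It is *connected* if every feature can be reached from every feature by a chain of one or more arrows.

### 2.2 Bayesian inference

A rule is *Bayesian* if there is a probability measure $\Pi$ on $[-1,1]^{\mathcal X}$, with the product $\sigma$-field, such that
$$m_x(D)=\int\theta_x\,\Pi(d\theta\mid D),\qquad \Pi(d\theta\mid D)\propto\prod_{(a,y)\in D}\frac{1+y\theta_a}{2}\,\Pi(d\theta).\tag{1}$$
The prior is then unique, because the rule determines all its mixed moments.

### 2.3 Martingale posteriors

A *martingale rule* satisfies
$$\sum_{y=\pm1}q(y\mid a,D)\,m_x(D+a^y)=m_x(D)\qquad\text{for all }x,a,D.\tag{2}$$
Thus predictions are martingales wherever the imputed rows are placed. Every Bayesian rule satisfies (2).

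Following Nagler and Rügamer (2025), start from $D$, draw a label at $x$, add it to the context, and repeat with the same $x$. Under (2), the average of these labels converges (Lemma A.1). The law $\pi_{x,D}$ of the limit is the *fixed-query posterior*. Beta laws are understood as rescaled to $[-1,1]$.

A martingale rule is *noisy* if no $\pi_{x,D}$ has an atom at $\pm1$. Equivalently, an infinite run of identical labels has probability zero. This holds if the logits are at most $\log(1+|D|)+C$ in absolute value. In particular it holds for *bounded logits*, meaning $\sup_{x,D}|m_x(D)|<1$.

## 3 The classification of martingale classifiers

### 3.1 Label propagation

Let $S$ be a finite feature set. Take an invertible matrix $\Lambda\in\mathbb R^{S\times S}$ and a vector $c\in\mathbb R^S$ with
$$|c_x|+\sum_{z\ne x}|\Lambda_{xz}|\le\Lambda_{xx}\qquad(x\in S).\tag{3}$$
For a context on $S$, let $N$ be the diagonal matrix of row counts and $T$ the vector of label sums. Consider
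$$\big(m_x(D)\big)_{x\in S}=(\Lambda+N)^{-1}(c+T).\tag{4}$$
If (3) is strict, this defines a rule: inspecting a coordinate that maximizes $|m_x|$ gives $|m_x|<1$.

The formula describes a random walk started at the query. The walker jumps from $x$ to $z$ at rate $|\Lambda_{xz}|$. Each context row at its position stops it at rate one, and it then reports that row's label. At rate $\Lambda_{xx}-\sum_{z\ne x}|\Lambda_{xz}|$ it stops and reports a fresh label, whose mean is $c_x$ divided by that rate. Each jump with $\Lambda_{xz}>0$ flips the sign of the report.

Writing $e_a$ for a unit vector, (4) gives
$$m(D+a^y)=m(D)+(\Lambda+N+e_ae_a^\top)^{-1}e_a\,\{y-m_a(D)\},$$
so (2) holds.

We also allow a feature $b$ to be a *copy* of $a$, with sign $\sigma=\pm1$ and weight $\omega>0$. This means that $m_b=\sigma m_a$ and that a row $(b,y)$ counts in $N$ and $T$ as $\omega$ rows $(a,\sigma y)$. Copies preserve (2). A rule on $\mathcal X$ is a *label propagation rule* if every feature is a copy of a representative, and (3)–(4) hold on every finite set $S$ of representatives for some $\Lambda$ and $c$ depending on $S$.

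### 3.2 Main result

Call a feature $a$ *linear* if
$$m_x(D+a^++a^+)-2m_x(D+a^++a^-)+m_x(D+a^-+a^-)=0\qquad\text{for all }x,D.$$

**Theorem 3.1.** *Let $m$ be a noisy martingale rule on any set $\mathcal X$, and let $\mathcal B$ be the set of features that are not linear.*

*(i) Predictions at features in $\mathcal B$ ignore all rows outside $\mathcal B$, and the restriction of $m$ to $\mathcal B$ is Bayesian. Outside $\mathcal B$, every fixed-query posterior is a Beta law or a point mass.*

*(ii) If $m$ is connected, it is Bayesian or a label propagation rule. It is both only if it is the Beta–Bernoulli model, that is, all features are copies of a single feature with weight one.*

The proof is in Appendix A. It starts from a local alternative: at each context, either the next two labels have the same law in both sampling orders, or they enter all predictions additively. A rule could conceivably switch between these alternatives from one context to another. Fixed-query resampling shows that it cannot. It represents each prediction as a ratio of bounded holomorphic functions of the label counts, and this forces one alternative to hold at all contexts. Additivity then spreads along the arrows $a\to x$. Finally, the requirement that probabilities lie in $[0,1]$ produces the random walk.

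### 3.3 The role of the architecture

For $\mathcal X\subseteq\mathbb R^d$, call a rule *continuous* if $(x,a)\mapsto m_x(D+a^y)$ is continuous for all $D$ and $y$.

**Corollary 3.2.** *A martingale rule is Bayesian in each of the following cases.*

*(a) It is responsive and has bounded logits.*

*(b) It is noisy and connected, and at least one fixed-query posterior is not a Beta law.*

*(c) It is noisy, responsive and continuous on a connected open set $\mathcal X\subseteq\mathbb R^d$, and $x\mapsto m_x(D)$ is differentiable for every $D$ and nonconstant for some $D$.*

A network that applies a continuous decoder to a layer-normalized state has bounded logits. If such a network is order invariant and responsive, part (a) shows that (1) and (2) are equivalent.

### 3.4 The role of the feature dimension

Bounded logits and differentiability are properties of an architecture. The next result replaces them by a weak requirement on what the classifier can learn.

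**Theorem 3.3.** *Let $m$ be a noisy, responsive, continuous martingale rule on a connected open set $\mathcal X\subseteq\mathbb R^d$. If $m$ is not Bayesian, then for any two contexts the set*
$$\big\{\big(m_x(D_1),m_x(D_2)\big):x\in\mathcal X\big\}\subset\mathbb R^2$$
*has area zero.*

*In particular, $m$ is Bayesian if there are a square in $\mathcal X$ and two contexts such that $m_x(D_1)$ is negative on the left edge and positive on the right edge, while $m_x(D_2)$ is negative on the bottom edge and positive on the top edge.*

For $d\ge2$, the last condition holds for any classifier that is locally uniformly consistent for all logistic regression models. Nadler et al. (2009) showed that Laplacian label propagation degenerates in the continuum limit when $d\ge2$. Theorem 3.3 identifies a related obstruction that no choice of random walk avoids, whether it is nonreversible, nonlocal or signed. The proof is in Appendix B.

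### 3.5 Joint posteriors

Placing all imputed rows at the query is harmless if imputing a row elsewhere first would not change the resulting posterior.

**Proposition 3.4.** *A noisy martingale rule is Bayesian if and only if*
$$\pi_{x,D}=\sum_{y=\pm1}q(y\mid a,D)\,\pi_{x,D+a^y}\qquad\text{for all }x,a,D.\tag{5}$$
*In that case the $\pi_{x,D}$ are the marginals of $\Pi(\cdot\mid D)$. If one resamples along any feature sequence that visits each of $x_1,\dots,x_r$ infinitely often, the limiting label averages are a draw from the joint posterior of $(\theta_{x_1},\dots,\theta_{x_r})$.*

Equation (2) is only the first moment of (5). In the settings of Corollary 3.2, and under the square condition of Theorem 3.3, this first moment implies the whole identity. The dependence between queries is then fixed by the rule itself.

### 3.6 Approximate martingales

**Corollary 3.5.** *For all $\gamma,\varepsilon>0$ and $n\in\mathbb N$, there are $\eta>0$ and $M\in\mathbb N$ with the following property. Suppose that a rule on at most $n$ features satisfies $|m_x(D)|\le1-\gamma$ and $k_{aa}(\emptyset)\ge\gamma$ for all $x,a,D$. If (2) holds up to an error of $\eta$ whenever $|D|\le M$, then the rule is within $\varepsilon$ of a Bayesian rule at all queries and all contexts with $|D|\le n$.*

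The constants do not depend on the feature space or its dimension. Corollary 3.2, Proposition 3.4 and Corollary 3.5 are proved in Appendix C.

## 4 Examples

**Two features** Let $S=\{a,b\}$, $c=0$ and $\Lambda=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. At $D=a^++a^-$ we have $m_a=m_b=0$, $k_{ba}=1/9$ and $k_{ab}=1/11$. Two further labels, one at each feature, are both positive with probability $5/18$ if $a$ is sampled first, and $3/11$ if $b$ is sampled first. No prior reproduces this order-invariant martingale rule.

**The line** Apply kernel ridge regression with kernel $e^{-|x-z|}$ and unit ridge to labels $\pm1$. For points $x_1<\dots<x_r$, put $\rho_i=e^{-(x_{i+1}-x_i)}$ and $\rho_0=\rho_r=0$. The inverse kernel matrix is tridiagonal, with off-diagonal entries $-\rho_i/(1-\rho_i^2)$ and row sums
$$(1+\rho_{i-1})^{-1}+(1+\rho_i)^{-1}-1>0.$$
Hence (3)–(4) hold with $c=0$. This rule is continuous, noisy and responsive, and it can learn any labeling of finitely many points. It is not Bayesian by Theorem 3.1(ii). So continuity cannot replace differentiability in Corollary 3.2(c).

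**Weighted urns** For a smooth positive function $\omega$, the rule
$$m_x(D)=\frac{\sum_i\omega(x_i)y_i}{1+\sum_i\omega(x_i)}$$
is a reinforced urn of the kind considered by Berti et al. (2004). It is smooth and ignores the query, and it is Bayesian only if $\omega$ is constant. So the last condition in Corollary 3.2(c) is needed.

**Real-valued labels** Let $\Lambda$ have nonpositive off-diagonal entries and positive row sums. Let $P_0=(P_0(\cdot\mid x))_{x\in S}$ be initial predictive distributions such that $\Lambda P_0$ is a vector of nonnegative measures. The calculation in Section 3.1 shows that
$$P_D=(\Lambda+N)^{-1}\Big(\Lambda P_0+\sum_{(a,y)\in D}e_a\delta_y\Big)$$
is an order-invariant joint martingale update. At a fixed query $x$ it is the Pólya urn of a Dirichlet process with precision $1/[(\Lambda+N)^{-1}]_{xx}$.

**Three classes** Use a Bayesian rule $u$ for the probability that the label lies in $\{1,2\}$ rather than $\{0\}$. Split this probability in proportions $v$ and $1-v$, where $v$ is a non-Bayesian weighted urn run on the rows with labels in $\{1,2\}$. Conditioning on whether the new label is $0$ shows that $(1-u,uv,u(1-v))$ is a martingale. It inherits the dependence on sampling order from $v$, and it is not affine in the labels if $u$ is not. The dichotomy therefore fails for three classes.

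## 5 Discussion

The martingale property is usually introduced as a weak substitute for a prior. For order-invariant binary classifiers it is nearly equivalent to having one. A connected, noisy joint martingale update must depend on the order of the rows, be an exact Bayesian model, or be label propagation. Copula updates take the first route. For a responsive PFN classifier with bounded logits, only the second is available. Any departure of such a network from Bayesian prediction therefore appears as a violation of (2) at some context.

**Limitations** The classification concerns two classes. With more classes the two families can be combined, and we do not classify the resulting rules. We do not know whether the noise assumption can be dropped. Corollary 3.5 is proved by compactness and gives no rate. Finally, the prior in (1) need not be the pre-training prior, and its existence does not imply frequentist coverage.

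## A Proof of Theorem 3.1

We use two classical results.

- **Partial exchangeability** (de Finetti, 1938). Suppose the law of an array of signs $(Y_{x,i})_{x\in\mathcal C,\,i\ge1}$ is invariant under finite permutations of $i$, applied separately for each $x$. Then it is a unique mixture of laws under which the entries are independent with means $\theta_x$. The case of infinite $\mathcal C$ follows from the finite case by Kolmogorov extension.
- **The Blaschke condition** (Rudin, 1987, Theorem 15.23, transferred to the half-plane). A bounded holomorphic function on $\{\operatorname{Re}s>0\}$ that vanishes at all positive integers is zero.

For a function $f$ on contexts, define
$$\partial_af(D)=\tfrac12\{f(D+a^+)-f(D+a^-)\},\qquad \mu_af(D)=\tfrac12\{f(D+a^+)+f(D+a^-)\}.$$
These operators all commute, and $\partial_a(ff')=\mu_af\,\partial_af'+\partial_af\,\mu_af'$. The expectation of $f$ after imputing a label at $a$ is $L_af=\mu_af+m_a\partial_af$. So (2) reads $L_am_x=m_x$, or equivalently
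$$m_x(D+a^y)=m_x(D)+k_{xa}(D)\{y-m_a(D)\}.\tag{6}$$
Put
$$w^x_{ab}=\partial_a\partial_bm_x,\qquad g_{ab}=(1-m_a^2)k_{ba}-(1-m_b^2)k_{ab}.$$

### A.1 Changing the sampling order

**Lemma A.1.** *For a martingale rule and any function $f$ on contexts,*
$$L_aL_bf-L_bL_af=g_{ab}\,\partial_a\partial_bf.\tag{7}$$
*In particular, $g_{ab}w^x_{ab}\equiv0$. If $g_{ab}\equiv0$ for all $a,b\in\mathcal C$, then the rule restricted to $\mathcal C$ and started from any context is Bayesian.*

*Proof.* Draw a label $Y$ at $a$ and then a label $Y'$ at $b$. By (6), their means are $m_a$ and $m_b$, and their covariance is $(1-m_a^2)k_{ba}$. In the opposite order the means are the same and the covariance is $(1-m_b^2)k_{ab}$. The function $f(D+a^y+b^{y'})$ is a linear combination of $1,y,y',yy'$, and the last coefficient is $\partial_a\partial_bf(D)$. This proves (7). For $f=m_x$, the left side vanishes by (2).

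Two means and a covariance determine the law of two signs. So if $g\equiv0$ on $\mathcal C$, the probability of generating a given sequence of rows on $\mathcal C$ is invariant under adjacent transpositions, and hence under all permutations. These probabilities are also consistent under summing out the last label. They therefore define a partially exchangeable array, and de Finetti's theorem gives (1). ∎

Since $g_{aa}\equiv0$, labels drawn at a fixed query $a$ are exchangeable. Their mixing law is $\pi_{a,D}$, and
$$\operatorname{Var}(\pi_{a,D})=(1-m_a^2)\,k_{aa}\ge0.\tag{8}$$

### A.2 From one context to all contexts

Let $\mathcal R$ be the real algebra generated by the constants and the functions $D\mapsto m_x(D+D')$, for all $x$ and $D'$. It is closed under shifts of the context and contains $k_{xa}$, $g_{ab}$ and $w^x_{ab}$.

**Lemma A.2.** *Let the martingale rule be noisy. If $f,f'\in\mathcal R$ are not identically zero, then neither $ff'$ nor any shift $f(\cdot+a^y)$ is identically zero.*

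*Proof.* Let $\mathcal A$ be the algebra of bounded continuous functions on $\{(s,t)\in\mathbb C^2:\operatorname{Re}s,\operatorname{Re}t\ge0\}$ that are holomorphic in the interior. By the identity theorem, $\mathcal A$ has no zero divisors. By the Blaschke condition, applied in each variable in turn, a nonzero element of $\mathcal A$ is nonzero at some pair of positive integers.

Fix $a$ and $D$. Let $D_{s,t}$ be $D$ with $s$ rows $a^+$ and $t$ rows $a^-$ added. Let $Z(s,t)>0$ be the probability that resampling at $a$ begins with a given pattern of $s$ positive and $t$ negative labels. For a query $x$, put
$$Z^y(s,t)=Z(s,t)\,q(y\mid x,D_{s,t}).$$
By (2), $Z^y(s,t)=Z^y(s+1,t)+Z^y(s,t+1)$. Up to normalization, $Z^y$ thus gives the pattern probabilities of an exchangeable sequence. Hence there is a finite measure $\pi^y$ with
$$Z^y(s,t)=\int\Big(\frac{1+\theta}2\Big)^s\Big(\frac{1-\theta}2\Big)^t\,\pi^y(d\theta).$$
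By uniqueness, $\pi^++\pi^-=\pi_{a,D}$. Both measures therefore live on $(-1,1)$, and dominated convergence shows that the integrals define elements of $\mathcal A$.

Now $m_x(D_{s,t})=(Z^+-Z^-)/(Z^++Z^-)$, and the same argument applies with $D+D'$ in place of $D$. So every $f\in\mathcal R$ has a representation
$$f(D_{s,t})=F(s,t)/G(s,t)$$
with $F,G\in\mathcal A$ and $G>0$ at all pairs of nonnegative integers.

Suppose that $f(D)\ne0$ and $f'(D')\ne0$. Delete all rows at $a$ from both contexts and form the corresponding numerators $F$ and $F'$. Both are nonzero in $\mathcal A$, so $FF'$ is nonzero at some pair of positive integers $(s,t)$. We can therefore replace the rows at $a$ in both contexts by $s$ positive and $t$ negative rows, keeping both function values nonzero.

Repeating this for each of the finitely many features in $D+D'$ makes the two contexts equal. Hence $ff'\not\equiv0$. Since $s,t\ge1$, a single replacement also shows that $f(\cdot+a^y)\not\equiv0$. ∎

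### A.3 Additivity spreads

Write $a\perp b$ if $w^x_{ab}\equiv0$ for all $x$. This relation is symmetric, and $a$ is linear exactly when $a\perp a$. Lemmas A.1 and A.2 give
$$g_{ab}\not\equiv0\quad\Longrightarrow\quad a\perp b.\tag{9}$$

**Lemma A.3.** *For a noisy martingale rule and features $a,b,z$, not necessarily distinct:*

1. *If $a\perp b$, $b\perp z$ and $b\to z$, then $a\perp z$.*
2. *If $a\perp b$ and $b\to a$, then $a$ is linear.*
3. *If $a$ is linear and $a\to z$, then $a\perp z$ and $z$ is linear.*

*Proof.* Apply $\partial_a\partial_b$ to $m_x=\mu_zm_x+m_z\partial_zm_x$. The product rule gives
$$w^x_{ab}=\mu_zw^x_{ab}+(\mu_a\mu_bm_z)(\partial_zw^x_{ab})+w^z_{ab}\,(\mu_a\mu_bk_{xz})+(\mu_bk_{za})(\mu_aw^x_{bz})+(\mu_ak_{zb})(\mu_bw^x_{az}).$$
If $a\perp b$, only the last two terms remain. Moreover, $\partial_bk_{za}$, $\partial_ak_{zb}$, $\partial_aw^x_{bz}$ and $\partial_bw^x_{az}$ vanish, so each remaining average equals a shift. Thus
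$$k_{za}(D+b^+)\,w^x_{bz}(D+a^+)+k_{zb}(D+a^+)\,w^x_{az}(D+b^+)=0\qquad\text{for all }x,D.$$

In claim 1 the first term vanishes, and Lemma A.2 gives $w^x_{az}\equiv0$. Claim 2 is the case $z=a$. For claim 3, take $b=a$. The two terms then coincide, so Lemma A.2 gives $a\perp z$. Claim 2 now shows that $z$ is linear. ∎

If $g_{ab}\not\equiv0$, then $a\to b$ or $b\to a$. By (9) and claim 2, one of the two features is linear. So $g\equiv0$ on $\mathcal B$, and the restriction to $\mathcal B$ is Bayesian by Lemma A.1. By claim 3, no arrow enters $\mathcal B$ from outside. By (6), predictions in $\mathcal B$ therefore ignore all other rows. This proves the first sentence of Theorem 3.1(i).

If the rule is connected, it follows that $\mathcal B=\mathcal X$ or $\mathcal B=\emptyset$. In the first case the rule is Bayesian. In the second, claim 3 gives $b\perp z$ whenever $b\to z$, and claim 1 extends this along chains to all pairs. Then all $w^x_{ab}$ vanish. We call a rule with this property *affine*.

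### A.4 Affine rules are label propagation rules

**Step 1: a kernel recursion.** This step does not use connectedness. For an affine martingale rule, $k_{xa}(D)$ depends only on the features in $D$, so we may write $k_{xa}(D+b)$. Omitted arguments below are $D$.

Apply (6) twice to $m_x(D+a^y+b^{y'})$ and compare coefficients of $y$. This gives
$$k_{xa}(D+b)=k_{xa}-k_{xb}(D+a)\,k_{ba}.$$
Combining it with the same equation for $a$ and $b$ exchanged, and using $|k_{ab}k_{ba}|<1$, we obtain
$$k_{xa}(D+b)=\frac{k_{xa}-k_{xb}k_{ba}}{1-k_{ab}k_{ba}}.$$
Define $K_D(x,a)=k_{xa}/(1-k_{aa})$, so that $K_D(a,a)\ge0$ by (8). The last display becomes
$$K_{D+b}(x,a)=K_D(x,a)-k_{xb}K_D(b,a),\qquad k_{xb}=\frac{K_D(x,b)}{1+K_D(b,b)}.\tag{10}$$
By induction, adding $n$ rows at $a$ with label average $\bar y$ changes the state $(m,K)$ by
$$m_x\mapsto m_x+\frac{nK(x,a)}{1+nK(a,a)}(\bar y-m_a),\qquad K(x,z)\mapsto K(x,z)-\frac{nK(x,a)K(a,z)}{1+nK(a,a)}.\tag{11}$$
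At $x=a$, this is a Pólya urn if $K(a,a)>0$ and a constant prediction otherwise.

At a linear feature $a$ of any martingale rule, the one-feature rule $D'\mapsto m_a(D+D')$ is affine. So $\pi_{a,D}$ is a Beta law or a point mass, which completes the proof of Theorem 3.1(i).

**Step 2: clamping.** Call a state *admissible* if it lies in the closure of $\{(m(D),K_D)\}_D$ for pointwise convergence. Admissible states satisfy $|m_x|\le1$ and $K(a,a)\ge0$. By continuity, (11) with $\bar y=y=\pm1$ preserves admissibility. If $K(a,a)>0$, so does its limit as $n\to\infty$, which we call *clamping $a$ at $y$*.

The updated $m_x$ lies in $[-1,1]$ for both signs $y$ and all $n$. Every admissible state therefore satisfies
$$|K(x,a)|\le K(a,a),\qquad |m_x-h(x,a)m_a|\le1-|h(x,a)|,\tag{12}$$
where $h(x,a)=K(x,a)/K(a,a)$ and the second inequality assumes $K(a,a)>0$.

Suppose that $K(a,a)$ and $K(b,b)$ are positive. By (12), the principal minor on $\{a,b\}$ is nonnegative. If it vanishes, then
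$$h(a,b)=h(b,a)=\sigma\in\{-1,1\}\qquad\text{and}\qquad m_b=\sigma m_a.$$
In that case clamping $a$ makes $K(b,b)$ zero, so by (12) it makes the whole column $b$ zero. Before clamping, we must therefore have had $K(\cdot,b)=\sigma\omega K(\cdot,a)$ for some $\omega>0$.

**Step 3: copies.** From now on the rule is connected. Since $k_{bb}<1$, equation (10) applies the same invertible linear map to every column. The columns of $K_D$ thus satisfy the same linear relations for all $D$. No column is zero, because an arrow leaves every feature. By (12), $K_D(a,a)>0$ for all $a$ and $D$.

Call two features equivalent if their columns are proportional, say $K_D(\cdot,b)=\sigma\omega K_D(\cdot,a)$ with $\omega>0$. By Step 2, $m_b(D)=\sigma m_a(D)$ for all $D$, and hence $K_D(b,\cdot)=\sigma K_D(a,\cdot)$. A row $(b,y)$ then acts as (11) at $a$ with $n=\omega$ and $\bar y=\sigma y$. So $b$ is a copy of $a$. Choose any one representative from each class.

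**Step 4: invertibility.** Let $K=K_\emptyset$. We show by induction that $\det K_{SS}>0$ for every finite set $S$ of representatives. Steps 2 and 3 cover $|S|\le2$.

Let $|S|\ge3$. The features in any proper subset $J\subset S$ can be clamped in any order, since the pivots are ratios of positive principal minors. By Gaussian elimination, the resulting state is
$$\big(m+K_{\cdot J}K_{JJ}^{-1}(y_J-m_J),\ \ K-K_{\cdot J}K_{JJ}^{-1}K_{J\cdot}\big),$$
whatever the order.

Fix distinct $x,a\in S$ and clamp $J=S\setminus\{x,a\}$. The remaining two diagonal entries are positive, and their principal minor is $\det K_{SS}/\det K_{JJ}\ge0$. Suppose that it vanishes. By Step 2, also clamping $a$ gives $m_x=\sigma_ay_a$, with a sign $\sigma_a$ that does not depend on the clamped values. The same argument with a third feature $b\in S$ gives $m_x=\sigma_by_b$ in the same final state. This cannot hold for all $y_a$ and $y_b$, so $\det K_{SS}>0$.

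**Step 5: the random walk.** Put $\Lambda=K_{SS}^{-1}$ and $c=\Lambda m_S(\emptyset)$. By the Sherman–Morrison formula, (11) adds $ne_ae_a^\top$ to $K_{SS}^{-1}$ and adds $n\bar ye_a$ to $K_{SS}^{-1}m_S$. This proves (4). It also shows that $K_D=(\Lambda+N)^{-1}$ on $S$.

By Step 4, $\Lambda_{xx}>0$. Place $n$ rows with label $y_z$ at each $z\in S\setminus\{x\}$ and let $n\to\infty$. Since $m$ is bounded, coordinate $z$ of $(\Lambda+N)m=c+T$ gives $m_z\to y_z$. Coordinate $x$ then gives
$$\Big|c_x-\sum_{z\ne x}\Lambda_{xz}y_z\Big|\le\Lambda_{xx}.$$
Maximizing over the signs proves (3).

### A.5 The overlap of the two families

A connected label propagation rule is affine, so Appendix A.4 applies. Suppose that it is also Bayesian, so that $g\equiv0$.

Assume that $K_D(b,a)\ne0$ for some $D$ and two inequivalent features $a,b$. The restriction of $K_D$ to $\{a,b\}$ is invertible. Adding $2n$ rows at each of $a$ and $b$ changes only the diagonal of its inverse, so $k_{ba}$ stays nonzero. Since $g_{ab}=0$, the ratio
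$$\frac{1-m_a^2}{1-m_b^2}=\frac{k_{ab}}{k_{ba}}$$
does not depend on the added labels. However, it tends to zero as $n\to\infty$ if the labels are all positive at $a$ and balanced at $b$. It tends to infinity if the roles are reversed. This is a contradiction.

By connectedness, all features are therefore equivalent. Now $g_{ab}=0$ gives $k_{aa}=k_{bb}$, so all weights are one. This completes the proof of Theorem 3.1. ∎

## B Proof of Theorem 3.3

For each $a$, there is a context with $k_{aa}(D)\ne0$. By continuity, $k_{xz}(D)\ne0$ for all $x,z$ in a neighborhood of $a$. The classes of mutually reachable features are therefore open. Since $\mathcal X$ is connected, so is the rule. If the rule is not Bayesian, it is affine and Appendix A.4 applies.

Write $f_j(x)=m_x(D_j)$, $\Phi=(f_1,f_2)$, $D_0=D_1+D_2$ and $K=K_{D_0}$. Both $\Phi$ and $K$ are continuous, and $K$ is positive on the diagonal. So $\mathcal X$ is covered by countably many compact sets $U$, each with $K\ge k_0$ on $U\times U$ for some $k_0>0$. It suffices to show that each $\Phi(U)$ has area zero.

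**A net.** Fix $\varepsilon>0$. Choose a maximal set $W\subset U$ such that, for each $z\in W$, the point $\Phi(z)$ is at distance at least $\varepsilon$ from:

- the origin;
- $\pm\Phi(z')$, for every other $z'\in W$;
- $\pm\Phi(a)$, for every feature $a$ in $D_0$.

The set $W$ is finite because $\Phi$ is bounded. By maximality,
$$\operatorname{area}\Phi(U)\le\pi\varepsilon^2\,(2|W|+2|D_0|+1).\tag{13}$$
Copies have the same value of $\Phi$ up to sign. We may therefore take a set $S$ of representatives consisting of $W$ and representatives chosen among the features in $D_0$.

Let $N_j,T_j$ be the counts and label sums of $D_j$, and put $A=\Lambda+N_1+N_2=K_{SS}^{-1}$. Let $\bar A$ have the same diagonal as $A$ and off-diagonal entries $-|A_{xz}|$. Put $\kappa=\bar A\mathbf 1$, which is nonnegative by (3).

**The total jump rate is bounded.** By (4), $Af_j=c+T_j+N_{3-j}f_j$. So (3) gives $|Af_j|\le\kappa$ entrywise. Define
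$$\Gamma_j(x)=\kappa_xf_j(x)^2+\sum_{z\ne x}|A_{xz}|\,\{f_j(x)+\operatorname{sgn}(A_{xz})f_j(z)\}^2.$$
Expanding the squares shows that, entrywise and for every $\eta>0$,
$$\Gamma_j=2f_j\cdot Af_j-\bar Af_j^2\le\bar A(2\cdot\mathbf 1-f_j^2)\le(\bar A+\eta I)(2\cdot\mathbf 1-f_j^2).$$
The matrices $A+\eta I$ and $\bar A+\eta I$ are strictly diagonally dominant. Their Neumann series give $|(A+\eta I)^{-1}|\le(\bar A+\eta I)^{-1}$ entrywise. Multiplying by the latter matrix and letting $\eta\to0$, we obtain
$$\sum_{z\in S}|K(x,z)|\,\Gamma_j(z)\le2\qquad(x\in S).$$
For $z\in W$, the separation conditions give $\Gamma_1(z)+\Gamma_2(z)\ge\varepsilon^2A_{zz}$. Taking $x\in W$ therefore yields
$$\sum_{z\in W}A_{zz}\le\frac4{k_0\varepsilon^2}.\tag{14}$$
This is trivial if $W$ is empty.

**Nearby points force large jump rates.** For distinct $z,z'\in W$, let
$$v=K(\cdot,z)-K(\cdot,z')\,\frac{K(z',z)}{K(z',z')}.$$
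This is column $z$ after clamping $z'$, so $|v|\le v(z)$ by (12). Since $AK_{SS}=I$, we have $(Av)_z=1$. Diagonal dominance then gives $1\le2A_{zz}v(z)$.

By uniform continuity of $K$ on $U\times U$, there is a function $\psi$, independent of $\varepsilon$, such that $v(z)\le\psi(r)$ whenever $|z-z'|\le r$, and $\psi(r)\to0$ as $r\to0$. By compactness, all but at most $C(r)$ points of $W$ have another point of $W$ within distance $r$, where $C(r)$ is also independent of $\varepsilon$. Together with (14), this gives
$$|W|\le C(r)+\frac{8\psi(r)}{k_0\varepsilon^2}.$$
Insert this into (13) and let $\varepsilon\to0$ to obtain $\operatorname{area}\Phi(U)\le16\pi\psi(r)/k_0$. Letting $r\to0$ proves the first claim.

**The square.** The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a square to $\mathbb R^2$ has a zero if each coordinate is negative on one edge and positive on the opposite edge, with a different pair of edges for each coordinate. Under the stated condition, it applies to $\Phi-p$ for all sufficiently small $p\in\mathbb R^2$. The image of $\Phi$ then contains a disc, so the rule must be Bayesian. ∎

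## C Remaining proofs

### C.1 Proof of Corollary 3.2

(a) The rule is noisy. Suppose that $a$ is linear, and choose $D$ with $k_{aa}(D)\ne0$. By (8) and (11), adding $n$ positive rows at $a$ drives $m_a$ to $1$ as $n\to\infty$. This contradicts bounded logits. So $\mathcal B=\mathcal X$, and Theorem 3.1(i) applies.

(b) If the rule is not Bayesian, it is affine with $K_D(a,a)>0$ for all $a$ and $D$. By (11), every fixed-query posterior is then a Beta law.

(c) The rule is connected, as in Appendix B. Suppose that it is not Bayesian, and fix $D$ and $a$. Clamping $a$ at $y$ gives the differentiable function
$$x\mapsto m_x(D)+\frac{K_D(x,a)}{K_D(a,a)}\{y-m_a(D)\}.$$
It takes values in $[-1,1]$ and equals $y$ at $x=a$. Its gradient at $a$ therefore vanishes for both signs $y$. Averaging over $y$ with weights $q(y\mid a,D)$ gives $\nabla_xm_x(D)=0$ at $x=a$. Since $a$ and $D$ were arbitrary, all predictions are constant in the query, a contradiction. ∎

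### C.2 Proof of Proposition 3.4

For a Bayesian rule, resampling has the same law as drawing $\theta\sim\Pi(\cdot\mid D)$ and then drawing independent labels with means $\theta_x$. The law of large numbers gives the statements about marginal and joint posteriors. The tower property gives (5).

Conversely, assume (5). By (8), the second moment of $\pi_{x,D}$ is
$$Q_x=k_{xx}+(1-k_{xx})m_x^2,$$
and (5) gives $L_aQ_x=Q_x$ for all $a$ and $x$.

Suppose that $g_{ab}\not\equiv0$, and without loss of generality that $b\to a$. By (9) and Lemma A.3, $a\perp b$ and $a\perp a$. Hence $m_a(D+a^y+b^{y'})$ is affine in $(y,y')$, and $k_{aa}(D+a^y+b^{y'})$ does not depend on $(y,y')$. It follows that
$$\partial_a\partial_bQ_a(D)=2\,\{1-k_{aa}(D+a^++b^+)\}\;k_{aa}(D+b^+)\;k_{ab}(D+a^+).$$
By (7), the product of this function with $g_{ab}$ vanishes identically. Lemma A.2 forces $k_{aa}\equiv0$. But then $Q_a=m_a^2$, and
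$$L_bQ_a-Q_a=(1-m_b^2)k_{ab}^2\not\equiv0,$$
a contradiction. So $g\equiv0$, and the rule is Bayesian by Lemma A.1. ∎

### C.3 Proof of Corollary 3.5

If the claim fails, there is a sequence of counterexamples with $\eta\to0$ and $M\to\infty$. After passing to a subsequence, we may identify their feature sets. There are countably many contexts, so a further subsequence converges pointwise. The limit satisfies (2), is responsive, and has bounded logits. It is Bayesian by Corollary 3.2(a). Convergence is uniform over the finitely many queries and contexts with $|D|\le n$, which contradicts the choice of the sequence. ∎
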